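# Learning a Patient's Response Type: A Short Proof of the Optimal Discontinuation Rule, with a Corrected Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Negoescu, Bimpikis, Brandeau and Iancu model the treatment of a chronic disease as a two-armed bandit with linear dose response. The risky treatment is either good or bad for the patient, and its type is learned from Brownian rewards and from rare health events. Their main theorem assumes that the two types have different Brownian drifts and that the safe treatment is worth strictly more than the bad type and strictly less than the good one. It states that treatment should be given in full until the belief in the good type drops below an explicit threshold. We show that the threshold formula in their February 2017 manuscript is incorrect, and we give a short proof of the theorem with the correct threshold, under the same assumptions. The proof writes every policy as an average of stopping rules and compares these rules through the running minimum of a likelihood ratio. It uses no dynamic programming, differential equation or index theorem. The threshold is explicit up to the root of one scalar equation, whether health events are good news or bad news.

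## 1 Introduction

A physician who prescribes a long-term drug often cannot tell in advance whether the patient will benefit. Evidence arrives from small daily changes in the patient's condition, and from the presence or absence of rare events such as relapses. At some point the evidence may justify giving up on the drug.

Negoescu et al. (2017), henceforth NBBI, formulate this decision as a continuous-time bandit problem and apply it to multiple sclerosis. Their Theorem 1 makes two claims. The first is that partial doses are never needed, and that treatment should stop once the belief that the patient responds falls below a threshold. The second is a formula for that threshold. Their argument combines a general theorem on Lévy bandits with infinitesimal belief updates, a Bellman equation and smooth pasting.

We ask how little machinery is needed to settle both claims. Our results, all under NBBI's Assumption 1 (restated in Section 3), are as follows.

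- **We prove the threshold rule and identify the threshold.** The proof covers fractional allocations, type-dependent stopping events, and all nonnegative event rates. It consists of an averaging identity, one pathwise inequality, and the computation of one constant.

- **We show that NBBI's formula is false as stated.** What we prove is therefore their theorem with a corrected formula. In a simple example their threshold is $2/5$ and the optimal one is $1/3$. Their formula also contains a misprinted power, but repairing it is not enough. When the good type has the weakly lower relapse rate, the repaired formula is correct if that rate is zero, and is too high otherwise.

All references to NBBI are to the version dated February 27, 2017.

### 1.1 Relevant Literature

Explicit thresholds for a risky arm with two types were obtained by Bolton & Harris (1999) for Brownian rewards and by Keller & Rady (2010) for Poisson good news. Closest to our result is Cohen & Solan (2013), who combine both kinds of signal. They assume that jumps are good news, have no stopping event, and verify a Hamilton–Jacobi–Bellman equation. On the parameters common to both models, our threshold is theirs. The medical application needs the opposite case, since a relapse is bad news. Keller & Rady (2015) study bad news without a Brownian signal, again by dynamic programming.

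A second route runs through the continuous-time index theorem (El Karoui & Karatzas 1994, Mandelbaum 1987). Kaspi & Mandelbaum (1995) compute the index of an arm driven by a Lévy process, using excursion theory and the Wiener–Hopf factorization. Pérez & Yamazaki (2023) record the resulting formulas for one-sided jumps. The constant in our Lemma 3 could also be read off from that factorization, but we do not need it.

The individual devices in our proof are known. Lemma 1 is a one-armed form of the time-change step in proofs of the index theorem (El Karoui & Karatzas 1994, Varaiya et al. 1985). Lemma 2 is the solution of the perpetual American put by Mordecki (2002), which extends Darling et al. (1972), and our pathwise proof follows the running-extremum comparison of Bank & Föllmer (2003). Lemma 3 uses a textbook first-passage martingale and time reversal (Bertoin 1996), with an exchange of measures akin to put–call duality (Fajardo & Mordecki 2006). Our contribution is to reduce NBBI's problem to these short arguments, which we give in full, and to obtain the bad-news threshold from the good-news one by symmetry.

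## 2 Model Formulation

### 2.1 Model Framework

A decision maker (DM) divides time between a safe arm ($k=0$) and a risky arm ($k=1$). The risky arm has a hidden type $\theta\in\{G,B\}$, which equals $G$ with probability $p_0$. We write $\mathbb P_G,\mathbb P_B$ and $\mathbb E_G,\mathbb E_B$ for probabilities and expectations given the type. The parameters are $r,\sigma>0$ and $D,V\in\mathbb R$, together with $\mu_i\in\mathbb R$ and $\lambda_i,\eta_i\ge0$ for $i\in\{0,G,B\}$. Define

$$q_i \overset{\text{def}}{=} r+\eta_i,\qquad A_i\overset{\text{def}}{=}\frac{\mu_i-\lambda_iD+\eta_iV}{q_i}.$$

Thus $A_i$ is the value of always using an arm with parameters $i$.

**Records.** Arm $k$ has a record $(R^k_s,N^k_s)_{s\ge0}$, indexed by the time $s$ spent on that arm. Given $\theta$, the reward $R^1$ is a Brownian motion with drift $\mu_\theta$ and volatility $\sigma$, and the count of life events $N^1$ is an independent Poisson process with rate $\lambda_\theta$. The safe record has parameters $\mu_0,\sigma,\lambda_0$ and is independent of $(\theta,R^1,N^1)$.

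**Policies.** A policy is a measurable process $\alpha_t\in[0,1]$. The times spent on the two arms are $S^1_t=\int_0^t\alpha_u\,du$ and $S^0_t=t-S^1_t$. Let $\mathcal G^k$ be the right-continuous filtration generated by the record of arm $k$, with the entire other record and any independent randomization included from the outset. We require that each $S^k_t$ be a $\mathcal G^k$-stopping time, which every non-anticipative policy satisfies.

**Objective.** The process ends at a stopping event $T$. Given the type, the records and the randomization, $T$ has hazard rate $\alpha_t\eta_\theta+(1-\alpha_t)\eta_0$. The DM maximizes

$$\Pi\overset{\text{def}}{=}\mathbb E\left[\sum_{k=0,1}\int_0^T e^{-rt}\,d\big(R^k-DN^k\big)_{S^k_t}+e^{-rT}V\right].\tag{1}$$

### 2.2 Relation to the Calendar-Time Description

Running each arm on its own clock is the formal definition of a continuous-time bandit in the works on which NBBI rely (El Karoui & Karatzas 1994, Kaspi & Mandelbaum 1995). In calendar time, the risky reward has drift $\alpha_t\mu_\theta$ and variance rate $\alpha_t\sigma^2$, and life events arrive at total rate $\alpha_t\lambda_\theta+(1-\alpha_t)\lambda_0$. These are NBBI's dynamics.

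Our class of policies lets the DM see which arm caused each life event, whereas NBBI's DM sees only the total count. This only strengthens the upper bound. The policy that attains the bound never mixes the arms, so it is available to their DM as well.

## 3 Analysis

We first reduce policies to stopping rules. For a $\mathcal G^1$-stopping time $\tau\in[0,\infty]$, define

$$J(\tau)\overset{\text{def}}{=}\mathbb E\big[(A_\theta-A_0)(1-e^{-q_\theta\tau})\big].\tag{2}$$

**Lemma 1.** *Fix a policy. For $z>0$, let $\tau_z$ be the time spent on the risky arm before the safe arm has been used for $z$ units of time. Then $\tau_z$ is a $\mathcal G^1$-stopping time, and*

$$\Pi=A_0+\int_0^\infty q_0e^{-q_0z}J(\tau_z)\,dz.\tag{3}$$

A policy that uses the risky arm until $\tau$ and the safe arm afterwards has $\tau_z=\tau$ for all $z$, and earns $A_0+J(\tau)$. Fractional allocations and returns to the risky arm merely average such values, so it suffices to maximize $J$.

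To do so, we put both types under one measure. Let $\rho=(\mu_G-\mu_B)/\sigma$ and $W_s=(R^1_s-\mu_Bs)/\sigma$, and define

$$\Lambda_s\overset{\text{def}}{=}\Big(\frac{\lambda_G}{\lambda_B}\Big)^{N^1_s}\exp\Big(\rho W_s-\tfrac12\rho^2s+(\lambda_B+\eta_B-\lambda_G-\eta_G)s\Big).\tag{4}$$

The first factor is $1$ while $N^1_s=0$. If exactly one of $\lambda_G,\lambda_B$ vanishes, a life event sends $\Lambda$ to $0$ or to $\infty$.

By the standard likelihood formulas for Brownian motion and the Poisson process, $e^{(q_G-q_B)s}\Lambda_s$ is the likelihood ratio of $\mathbb P_G$ to $\mathbb P_B$ on $\mathcal G^1_s$. Hence, for every $\mathcal G^1$-stopping time $\tau$ and every $\mathcal G^1_\tau$-measurable $H\ge0$,

$$\mathbb E_B\big[e^{-q_B\tau}\Lambda_\tau H\big]=\mathbb E_G\big[e^{-q_G\tau}H;\ \Lambda_\tau<\infty\big].\tag{5}$$

Discounted quantities are taken to be zero on $\{\tau=\infty\}$. If the risky arm has been used throughout $[0,t]$ and $T>t$, Bayes' rule gives the belief $p_t$ that $\theta=G$:

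$$\frac{p_t}{1-p_t}=\frac{p_0}{1-p_0}\,\Lambda_t.\tag{6}$$

Now let $\zeta$ be an exponential time with rate $q_B$, independent of everything else, and set

$$I\overset{\text{def}}{=}\inf_{s\le\zeta}\Lambda_s,\qquad \kappa\overset{\text{def}}{=}\mathbb E_B[I]\in(0,1].$$

**Lemma 2.** *Let $a,b>0$. For every $\mathcal G^1$-stopping time $\tau$,*

$$\mathbb E_B\big[e^{-q_B\tau}(b-a\Lambda_\tau)\big]\le\mathbb E_B\big[(b-aI/\kappa)^+\big],\tag{7}$$

*with equality for $\tau^*=\inf\{s:\Lambda_s<\kappa b/a\}$.*

The lemma does not depend on the direction in which $\Lambda$ jumps. That direction matters only for the value of $\kappa$. Label the types so that $\{i,j\}=\{G,B\}$ and $\lambda_i\le\lambda_j$, and define

$$h_i(\nu)\overset{\text{def}}{=}\tfrac12\rho^2\nu(1+\nu)+(\lambda_j+\eta_j-\lambda_i-\eta_i)\nu+\lambda_i\Big(\frac{\lambda_i}{\lambda_j}\Big)^{\nu}-\lambda_i-q_i,$$

where the third term is zero if $\lambda_i=0$. When $\rho\neq0$, the function $h_i$ is convex, equals $-q_i<0$ at zero, and tends to infinity. It therefore has a unique positive root, which we denote by $\nu_i$.

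**Lemma 3.** *If $\mu_G\ne\mu_B$, then*

$$\kappa=\begin{cases}\dfrac{\nu_B}{1+\nu_B}&\text{if }\lambda_B\le\lambda_G,\\[3mm] \dfrac{r+\eta_B}{r+\eta_G}\cdot\dfrac{\nu_G}{1+\nu_G}&\text{if }\lambda_G\le\lambda_B.\end{cases}\tag{8}$$

The second line is the medically relevant one, in which responders relapse less often. We can now state the main result, under NBBI's hypothesis.

**Assumption 1.** *$\mu_G\ne\mu_B$ and $A_B<A_0<A_G$.*

**Theorem 1.** *Under Assumption 1, it is optimal to set $\alpha_t=1$ until $\tau^*=\inf\{t:p_t<p^*\}$ and $\alpha_t=0$ from then on, where*

$$p^*\overset{\text{def}}{=}\frac{\kappa\,(A_0-A_B)}{\kappa\,(A_0-A_B)+(A_G-A_0)}\tag{9}$$

*and $\kappa$ is given by (8). The optimal reward is*

$$A_0+\mathbb E_B\Big[\big(p_0(A_G-A_0)I/\kappa-(1-p_0)(A_0-A_B)\big)^+\Big],\tag{10}$$

*which exceeds $A_0$ if and only if $p_0>p^*$.*

A DM who had to commit to one arm at time zero would use (9) with $\kappa=1$. The whole effect of learning on the threshold is thus carried by $\kappa$, the expected low point of the likelihood ratio under the bad type. As in NBBI, the threshold does not involve the prior, and it involves the safe arm only through $A_0$.

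We state the rule as a first passage because the belief may equal $p^*$ at the moment treatment stops. Appendix A contains the proofs. Appendix B shows that no other policy is optimal.

## 4 Case Study: The Original Threshold

NBBI's threshold, which we denote by $\hat p$, is (9) with $\kappa$ replaced by

$$\hat\kappa=\frac{q_B}{q_B+\lambda_B}\cdot\frac{q_G+\lambda_G}{q_G}\cdot\frac{\hat\nu}{1+\hat\nu},$$

where $\hat\nu$ is the positive root of

$$(\mu_G-\mu_B)^m\,\nu(1+\nu)-2\sigma^2(\lambda_B+\eta_B-\lambda_G-\eta_G)\,\nu-2\sigma^2(q_B+\lambda_B)=0.\tag{11}$$

Their text has $m=4$, whereas their own differential equation gives $m=2$.

### 4.1 A Counterexample

Take $r=\sigma=1$ and $(\mu_B,\mu_0,\mu_G)=(0,\tfrac12,1)$, with all $\eta_i=0$ and all $\lambda_i=2$. Assumption 1 holds, with $A_G-A_0=A_0-A_B=\tfrac12$. Since $\mu_G-\mu_B=1$, the value of $m$ is irrelevant.

Equation (11) gives $\hat\nu=2$, so $\hat p=2/5$. Theorem 1 gives $\nu_B=1$, so $p^*=1/3$. Life events here are uninformative and unaffected by treatment, yet $\hat p$ depends on their rate.

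The failure can be checked without Theorem 1. At the prior $p_0=3/8$, NBBI's rule never treats and earns $A_0$. Suppose instead that the DM treats until the time $\tau$ at which the belief reaches $1/3$, that is, until $\Lambda$ reaches $5/6$. The process $\log\Lambda$ is a unit-variance Brownian motion with drift $-\tfrac12$ under $B$ and $+\tfrac12$ under $G$. Hence $\mathbb E_B[e^{-\tau}]=5/6$ and $\mathbb E_G[e^{-\tau}]=25/36$, and the gain over $A_0$ is

$$\tfrac12\Big(\tfrac38\cdot\tfrac{11}{36}-\tfrac58\cdot\tfrac16\Big)=\tfrac1{192}>0.$$

### 4.2 Comparison When Responders Relapse Less Often

The discrepancy is not confined to uninformative events.

**Proposition 1.** *Suppose that Assumption 1 holds and $\lambda_G\le\lambda_B$, and take $m=2$ in (11).*

*(i) If $\lambda_G=0$, then $\hat p=p^*$.*

*(ii) If $\lambda_G>0$, then $\hat p>p^*$, and the threshold $\hat p$ is strictly suboptimal for every prior in $(p^*,\hat p)$.*

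The error can be traced to one step. NBBI derive a second-order equation on the interval of beliefs from which one life event ends treatment, and keep only one of its two homogeneous solutions. If $\lambda_G=0<\lambda_B$, this interval extends to $p=1$, and boundedness excludes the other solution. If $0<\lambda_G<\lambda_B$, the interval ends before $p=1$, and that justification is lost.

## 5 Conclusions, Limitations, and Future Directions

Under Assumption 1, the optimal policy in NBBI's model is a discontinuation rule, as they assert, and its threshold is given by (8) and (9). Evaluating it requires the root of one convex scalar equation, which is quadratic when $\lambda_G=\lambda_B$ or when one of these rates is zero.

Our argument relies on a linear dose response in Lemma 1 and on a binary type in Lemma 2. We make no claim about nonlinear responses or additional types. We have also not recomputed the multiple sclerosis study, whose parameters satisfy $0<\lambda_G<\lambda_B$. Repeating it with the corrected threshold would show whether its clinical conclusions are affected.

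## References

Bank, P. & Föllmer, H. (2003), 'American options, multi-armed bandits, and optimal consumption plans: A unifying view', in *Paris-Princeton Lectures on Mathematical Finance 2002*, Springer, pp. 1–42.

Bertoin, J. (1996), *Lévy Processes*, Cambridge University Press.

Bolton, P. & Harris, C. (1999), 'Strategic experimentation', *Econometrica* **67**(2), 349–374.

Cohen, A. & Solan, E. (2013), 'Bandit problems with Lévy processes', *Mathematics of Operations Research* **38**(1), 92–107.

Darling, D. A., Liggett, T. & Taylor, H. M. (1972), 'Optimal stopping for partial sums', *The Annals of Mathematical Statistics* **43**(4), 1363–1368.

El Karoui, N. & Karatzas, I. (1994), 'Dynamic allocation problems in continuous time', *The Annals of Applied Probability* **4**(2), 255–286.

Fajardo, J. & Mordecki, E. (2006), 'Symmetry and duality in Lévy markets', *Quantitative Finance* **6**(3), 219–227.

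Kaspi, H. & Mandelbaum, A. (1995), 'Lévy bandits: Multi-armed bandits driven by Lévy processes', *The Annals of Applied Probability* **5**(2), 541–565.

Keller, G. & Rady, S. (2010), 'Strategic experimentation with Poisson bandits', *Theoretical Economics* **5**(2), 275–311.

Keller, G. & Rady, S. (2015), 'Breakdowns', *Theoretical Economics* **10**(1), 175–202.

Mandelbaum, A. (1987), 'Continuous multi-armed bandits and multiparameter processes', *The Annals of Probability* **15**(4), 1527–1556.

Mordecki, E. (2002), 'Optimal stopping and perpetual options for Lévy processes', *Finance and Stochastics* **6**(4), 473–493.

Negoescu, D. M., Bimpikis, K., Brandeau, M. L. & Iancu, D. A. (2017), 'Dynamic learning of patient response types: An application to treating chronic diseases', manuscript of February 27, 2017. Journal version: *Management Science* **64**(8) (2018), 3469–3488.

Pérez, J.-L. & Yamazaki, K. (2023), 'Lévy bandits under Poissonian decision times', arXiv:2301.07798.

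Varaiya, P., Walrand, J. & Buyukkoc, C. (1985), 'Extensions of the multiarmed bandit problem: The discounted case', *IEEE Transactions on Automatic Control* **30**(5), 426–439.

# Appendices

## A Proofs

**Proof of Lemma 1.** Let $\delta_t=\exp(-q_\theta S^1_t-q_0S^0_t)$, which is $e^{-rt}$ times the conditional probability that $T>t$. Integrating out $T$ in (1) and replacing rewards by their mean rates gives

$$\Pi=\mathbb E\int_0^\infty\delta_t\,\big(q_\theta A_\theta\,dS^1_t+q_0A_0\,dS^0_t\big).$$

The replacement is valid for the usual reason. Given $\theta$, the weight $\delta$ evaluated at time $\inf\{t:S^k_t\ge s\}$ is left-continuous in $s$, adapted to $\mathcal G^k$, and at most $e^{-rs}$. Its integral against the compensated reward of arm $k$ therefore has mean zero.

Since $\int_0^\infty\delta_t\,(q_\theta\,dS^1_t+q_0\,dS^0_t)=1$, we obtain

$$\Pi-A_0=\mathbb E\Big[(A_\theta-A_0)\int_0^\infty e^{-q_0S^0_t}\,q_\theta e^{-q_\theta S^1_t}\,dS^1_t\Big].$$

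Now write $e^{-q_0S^0_t}=\int_0^\infty q_0e^{-q_0z}\mathbf 1\{S^0_t<z\}\,dz$. For fixed $z$, the integral of $q_\theta e^{-q_\theta S^1_t}\,dS^1_t$ over $\{t:S^0_t<z\}$ is $1-e^{-q_\theta\tau_z}$, so Fubini's theorem gives (3).

Finally, $S^0$ first reaches $z$ at time $\tau_z+z$. Hence $\{\tau_z\le s\}=\{S^0_{s+z}\ge z\}=\{S^1_{s+z}\le s\}\in\mathcal G^1_s$. □

**Proof of Lemma 2.** On $\{\tau<\zeta\}$, let $I_\tau=\inf_{\tau\le s\le\zeta}\Lambda_s$, so that $I_\tau\ge I$. By the strong Markov property of $(W,N^1)$ and the memorylessness of $\zeta$, the conditional mean of $I_\tau$ given $\mathcal G^1_\tau$ and $\{\tau<\zeta\}$ is $\kappa\Lambda_\tau$. Therefore

$$\mathbb E_B\big[e^{-q_B\tau}(b-a\Lambda_\tau)\big]=\mathbb E_B\big[b-a\Lambda_\tau;\ \tau<\zeta\big]=\mathbb E_B\big[b-aI_\tau/\kappa;\ \tau<\zeta\big]\le\mathbb E_B\big[(b-aI/\kappa)^+\big].\tag{12}$$

All terms are finite by (5). On $\{\tau^*<\zeta\}$ we have $I_{\tau^*}=I\le\kappa b/a$, and on $\{\tau^*>\zeta\}$ we have $I\ge\kappa b/a$. Since $\{\tau^*=\zeta\}$ is null, equality holds for $\tau^*$. □

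**Proof of Lemma 3.** Suppose first that $\lambda_B\le\lambda_G$. Under $\mathbb P_B$, the process $\Lambda$ is positive and finite and has no downward jumps. The Gaussian and Poisson moment generating functions give $\mathbb E_B[e^{-q_Bs}\Lambda_s^{-\nu}]=e^{s\,h_B(\nu)}$, so $e^{-q_Bs}\Lambda_s^{-\nu_B}$ is a martingale.

For $x\in(0,1)$, let $\tau=\inf\{s:\Lambda_s<x\}$. Up to time $\tau$ the martingale is at most $x^{-\nu_B}e^{-q_Bs}$, and $\Lambda_\tau=x$ when $\tau<\infty$. Optional stopping gives

$$\mathbb P_B(I<x)=\mathbb E_B[e^{-q_B\tau}]=x^{\nu_B},\qquad\text{so}\qquad\kappa=\int_0^1(1-x^{\nu_B})\,dx=\frac{\nu_B}{1+\nu_B}.$$

Suppose next that $\lambda_G\le\lambda_B$, and fix $t$. Reversing the increments of $(W,N^1)$ on $[0,t]$ preserves their law and the value of $\Lambda_t$. On $\{\Lambda_t>0\}$ it turns $\inf_{s\le t}\Lambda_s$ into $\Lambda_t\inf_{s\le t}\Lambda_s^{-1}$, and off this event $\inf_{s\le t}\Lambda_s=0$. Under $\mathbb P_G$ we have $0<\Lambda_t<\infty$, so (5) yields

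$$\mathbb E_B\Big[e^{-q_Bt}\inf_{s\le t}\Lambda_s\Big]=\mathbb E_B\Big[e^{-q_Bt}\Lambda_t\inf_{s\le t}\Lambda_s^{-1};\ \Lambda_t>0\Big]=\mathbb E_G\Big[e^{-q_Gt}\inf_{s\le t}\Lambda_s^{-1}\Big].$$

The process $\Lambda^{-1}$ is (4) with $G$ and $B$ exchanged. Integrating over $t$ thus gives $\kappa/q_B=\kappa'/q_G$, where $\kappa'$ is the constant $\kappa$ with the types exchanged. By the first case, $\kappa'=\nu_G/(1+\nu_G)$. □

**Proof of Theorem 1.** If $p_0\in\{0,1\}$, the claims are immediate from (2) and (3). Otherwise, set $a=p_0(A_G-A_0)>0$ and $b=(1-p_0)(A_0-A_B)>0$. For every $\mathcal G^1$-stopping time $\tau$, (5) and Lemma 2 give

$$\begin{aligned}J(\tau)&=a-b+b\,\mathbb E_B[e^{-q_B\tau}]-a\,\mathbb E_G[e^{-q_G\tau}]\\&\le a-b+\mathbb E_B\big[e^{-q_B\tau}(b-a\Lambda_\tau)\big]\\&\le a-b+\mathbb E_B\big[(b-aI/\kappa)^+\big]=\mathbb E_B\big[(aI/\kappa-b)^+\big].\end{aligned}\tag{13}$$

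The last step uses $\mathbb E_B[I]=\kappa$. Both inequalities are equalities for $\tau^*=\inf\{s:\Lambda_s<\kappa b/a\}$, the first because $\Lambda_{\tau^*}$ is finite whenever $\tau^*$ is. By Lemma 1, no policy earns more than (10), and switching to the safe arm at $\tau^*$ earns exactly (10). By (6), the condition $\Lambda_t<\kappa b/a$ is the same as $p_t<p^*$, and Lemma 3 evaluates $\kappa$.

Finally, $I\le1$, and $\mathbb P_B(I>x)>0$ for every $x<1$ because $\Lambda$ is right-continuous with $\Lambda_0=1$. So (10) exceeds $A_0$ exactly when $\kappa b/a<1$, that is, when $p_0>p^*$. □

**Proof of Proposition 1.** Consider the quadratic

$$Q(z)=\tfrac12\rho^2z(z-1)-z(q_G+\lambda_G)-(1-z)(q_B+\lambda_B).$$

With $m=2$, equation (11) says that $Q(-\hat\nu)=0$. Since $Q(1)<0$, the other root is $1+\gamma$ for some $\gamma>0$. Computing $Q(1)/Q(0)$ from the factored form gives

$$\frac{q_G+\lambda_G}{q_B+\lambda_B}=\frac{(1+\hat\nu)\,\gamma}{\hat\nu\,(1+\gamma)},\qquad\text{so}\qquad\hat\kappa=\frac{q_B}{q_G}\cdot\frac{\gamma}{1+\gamma}.$$

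If $\lambda_G=0$, then $h_G(\gamma)=Q(1+\gamma)=0$, so $\gamma=\nu_G$ and $\hat\kappa=\kappa$. If $\lambda_G>0$, then $h_G(\gamma)=\lambda_G(\lambda_G/\lambda_B)^\gamma>0$, so $\gamma>\nu_G$ and $\hat\kappa>\kappa$. In the latter case, for $p_0\in(p^*,\hat p)$ the threshold $\hat p$ earns $A_0$, while the optimal reward exceeds $A_0$ by Theorem 1. □

## B Uniqueness

This appendix is not needed for Theorem 1.

**Proposition 2.** *Under Assumption 1, every optimal policy almost surely agrees with the policy of Theorem 1 for almost every $t$.*

*Proof.* For $p_0\in\{0,1\}$ this is clear from (2) and (3). Otherwise, let $\tau$ maximize $J$, so that both inequalities in (13) are equalities.

Given $\zeta$ and the life events, $\log I$ is either $-\infty$ or the least of finitely many Brownian minima over fixed intervals, because $\rho\ne0$. Hence $\mathbb P_B(I=\kappa b/a)=0$. Equality in (12) then forces $\{\tau<\zeta\}=\{I<\kappa b/a\}=\{\tau^*<\zeta\}$ up to $\mathbb P_B$-null sets. Since $\zeta$ is independent and has a positive density, $\tau=\tau^*$ holds $\mathbb P_B$-almost surely.

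Equality in the first inequality of (13) shows that, under $\mathbb P_G$, the process $\Lambda$ is finite at $\tau\wedge\tau^*$ whenever this time is finite. Applying (5) at $\tau\wedge\tau^*$ with $H=\mathbf 1\{\tau\ne\tau^*\}$ gives $\tau=\tau^*$ under $\mathbb P_G$ as well.

By (3), an optimal policy therefore has $\tau_z=\tau^*$ almost surely for almost every $z$. Since $\tau_z$ is monotone in $z$, this means that $S^1_t=t\wedge\tau^*$ for all $t$. □
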